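# What a Subsidy Can and Cannot Buy in Online Brokerage

Claude

*Autonomous unpublished manuscript*

## Abstract

In online brokerage, two traders with i.i.d. valuations arrive in each of $T$ rounds, and either of them may end up as the seller. Bolić, Cesari, and Colomboni showed that, for densities bounded by $M$ and long horizons, the optimal regret has order $M\log T$ with full feedback and $\sqrt{MT}$ with two-bit feedback. Their broker never loses money on a trade. We determine how far these rates can be improved by a broker who may lose a total of $B$.

- With full feedback, the subsidy shortens the effective horizon from $T$ to $Te^{-\Theta(B)}$. Over all atomless distributions, the optimal regret is $\sqrt T e^{-\Theta(B)}$ until it reaches a constant. The lower bound covers every random choice among deterministic truthful mechanisms.
- With two-bit feedback, the optimal regret is $\Theta(\min\{\sqrt{MT},\,T^{2/3},\,T/B\})$ for $B\le c\sqrt T$. After a further constant-factor increase in $B$, it falls from order $\sqrt T$ to $O(\log T)$.

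Finally, if the broker must finance its subsidies from earlier profits, the optimal rates for posted prices are $\Theta(\log T)$ and $\Theta(\sqrt T)$, with no dependence on $M$.

## 1 Introduction

Trading venues often pay a small rebate to one side of a transaction, and cover the cost from fees or outside funds. Subsidies are also the classical way around the impossibility theorem of Myerson and Satterthwaite [15]: a broker who can lose a constant amount per round can execute every efficient trade. This paper concerns much smaller sums, used to make up for the broker's ignorance of the market.

We work in the brokerage model of Bolić, Cesari, and Colomboni [5]. A distinctive feature of their bounds is that they are tight in the density bound $M$ as well as in the horizon. They also observe that a spread in the broker's favor does not improve them. We study spreads in the traders' favor, and give lower and upper bounds on the regret that a given amount of money can remove. One consequence is that the dependence on $M$ is entirely a cost of balancing the budget in every round.

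### 1.1 Setting

The valuations $V,V_1,V_2,\dots$ are i.i.d. with an unknown law $\nu$ on $[0,1]$. For $2\le M<\infty$, let $\mathcal D_M$ be the set of laws with density at most $M$. Let $\mathcal D_\infty$ be the set of all atomless laws. Throughout, $\nu$ is atomless. Round $t$ proceeds as follows.

1. Two traders with valuations $V_{2t-1}$ and $V_{2t}$ enter the market.
2. The broker selects a deterministic mechanism, using past feedback and its own randomness.
3. The mechanism moves one unit from either trader to the other, or makes no trade, and sets the payments.
4. The broker receives feedback.

Mechanisms must be *truthful*: honest reporting is a dominant strategy and never gives negative utility.

The gain from trade $\mathrm{GFT}_t$ is the buyer's valuation minus the seller's, or zero if there is no trade. In particular, money handed to the traders does not count as gain. As in [5], the benchmark is the best single price:
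$$
R_T=T\sup_{p\in[0,1]}\mathbb E\big[|V_1-V_2|\,\mathbb I\{V_1\wedge V_2\le p\le V_1\vee V_2\}\big]-\mathbb E\sum_{t=1}^T\mathrm{GFT}_t .
$$

Let $\mathrm{DEF}_t$ be the net amount paid out by the broker in round $t$. An algorithm has *subsidy at most $B$* if $\sum_{t\le T}\mathrm{DEF}_t^+\le B$ almost surely. It is *globally budget balanced* if $\sum_{s\le t}\mathrm{DEF}_s\le0$ almost surely for every $t\le T$. Our lower bounds need these constraints only in expectation.

A *posted-price mechanism* offers trader $i\in\{1,2\}$ a price $a_i$ for selling and a price $b_i$ for buying, all in $[0,1]$ and with $a_1\le b_1$. The first trader chooses to sell, buy, or abstain. A trade occurs if the second accepts the opposite side. Such mechanisms are truthful.

All our algorithms use *quotes* $(p,a,b)$, meaning $a_1=b_1=p$, $a_2=a$, and $b_2=b$. Three cases have names:

- *posting $p$* is the quote $(p,p,p)$, which is the action used in [5];
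- *posting $p$ with rebate $\eta$* is $(p,p+\eta,p-\eta)$, which costs the broker $\eta$ per trade;
- *posting $p$ with fee $\phi$* is $(p,p-\phi,p+\phi)$, which earns the broker $\phi$ per trade.

Prices outside $[0,1]$ are projected onto it. Almost surely, this changes no decision and increases no deficit.

We consider the two feedback models of [5].

- *Full feedback.* The broker may use any truthful mechanism, and then sees both valuations.
- *Two-bit feedback.* The broker uses quotes, and sees the side chosen by the first trader and the answer of the second. Our lower bounds also allow any posted-price mechanism, with each valuation's comparisons to both of its prices revealed.

We write $R^{\rm full}_T(M,B)$ and $R^{\rm 2bit}_T(M,B)$ for the minimax regret over $\mathcal D_M$ among algorithms with subsidy at most $B$. The letters $c,C$ denote positive numerical constants that may change between occurrences. Algorithms are described on the infinite sequence of traders and are cut off after round $T$.

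### 1.2 Overview of Our Contributions

Define
$$
\Phi_M(x)=M\ln\big(1+\sqrt x/M\big),\qquad \Phi_\infty(x)=\sqrt x .
$$
The following results hold for every $M\in[2,\infty]$.

- **Full feedback** (Theorems 1 and 2). We prove
$$
c\,\Phi_M\big(Te^{-CB}\big)\le R_T^{\rm full}(M,B)\le4\,\Phi_M\big(Te^{-B/16}\big)+C,
$$
where the lower bound requires $Te^{-CB}\ge4$. Thus a subsidy of order $\log T$ is necessary and sufficient for bounded regret.

- **Two-bit feedback** (Theorems 3–5). We prove
$$
R_T^{\rm 2bit}(M,B)=\begin{cases}\Theta\big(\min\{\sqrt{MT},\,T^{2/3},\,T/B\}\big)&\text{if }0\le B\le c\sqrt T,\\ O(\log T)&\text{if }B\ge1000\sqrt T.\end{cases}
$$
In the regime $T\ge M^3$ studied in [5], subsidies up to order $\sqrt{T/M}$ do not change the rate. Beyond that level, regret is inversely proportional to the subsidy, until it collapses at order $\sqrt T$.

- **Global budget balance** (Theorems 6 and 7). Among posted-price algorithms, the minimax regret is $\Theta(\log T)$ with full feedback and $\Theta(\sqrt T)$ with two-bit feedback, uniformly in $M$.

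### 1.3 Techniques and Challenges

**Full Feedback.** The best single price is the mean, which $n$ samples locate to within about $n^{-1/2}$. A rebate large enough to cover this error would cost order $\sqrt T$ in total. We show that a rebate of order $1/n$ is enough.

For intuition, consider a lump of mass at distance $n^{-1/2}$ from the mean. Pricing on its wrong side costs about $n^{-1/2}$. A rebate window of width $\eta$ catches the lump with probability about $\eta\sqrt n$, and then earns a constant. The two effects balance at $\eta\approx1/n$. Our Compensation Lemma makes this comparison separately at each point near the mean, which is why no density bound is needed.

For the lower bound, the difficulty is that a subsidized round can have negative regret, and its mechanism need not involve prices at all. Our Exchange Lemma extracts four reference prices from any truthful mechanism. It shows that, on our hard instances, a unit of money buys at most $O(L)$ units of gain when the density is at most $L$. The adversary must therefore choose $L$ according to $B$: a taller spike makes errors more costly, but also makes money more effective.

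**Two-Bit Feedback.** Estimating the mean requires offers far from it. Without money, these offers destroy trades. With money, the broker can instead make them generous, which costs no gain in expectation. This explains the collapse at $B\approx\sqrt T$: at that level the broker can pay both for $\sqrt T$ generous offers and for a rebate of order $T^{-1/2}$ in every remaining round.

### 1.4 Related Work

Regret minimization in bilateral trade was introduced in [6]. The closest work to ours is [5], which proves the rate $\Theta(M\log T)$ for $T\ge CM^4$ and the rate $\Theta(\sqrt{MT})$ for $T\ge CM^3$. We build on its two mean estimators, and our hard distributions are a reparametrization of its hard family. The optimality of the mean for symmetric traders also appears in Kang and Vondrák [12]. Later papers on brokerage study trading volume [7] and contextual valuations [2, 3], with a single price per round. We know of no earlier analysis of subsidies in this model.

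For designated buyers and sellers, Bernasconi et al. [4] introduced global budget balance. We borrow their plan of saving first and spending afterwards. Chen et al. [8] show that, with independent valuations, the optimal rates under this constraint are $\Theta(\sqrt T)$ with full feedback and $\widetilde\Theta(T^{2/3})$ with two bits. Lunghi et al. [13] show that, for adversarial valuations, a net deficit $T^\beta$ gives optimal regret $\widetilde\Theta(T^{1-\beta/3})$ for $\beta\in[3/4,6/7]$. Ma et al. [14] replace outside funds by interest. The exponential trade-off and the collapse proved here have no counterpart in these results.

Hagerty and Rogerson [11] show that dominant-strategy, budget-balanced trade essentially requires posted prices. Our Exchange Lemma is a quantitative relative of that theorem. It does not cover fractional trade, where mechanisms that run a surplus can outperform posted prices [16].

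The covariance argument in the Compensation Lemma adapts the concentration-inequality technique of Stein's method [9]. Using a sample as a price, as we do in Section 5, appears in [1].

## 2 Structural Results

Let $F$ be the distribution function of $\nu$, let $\bar F=1-F$, and let $\mu$ and $\sigma^2$ be its mean and variance. Set
$$
\lambda=\mathbb E(V-\mu)^+=\mathbb E(\mu-V)^+>0,\qquad\gamma=\mathbb E|V_1-V_2|,\qquad\ell(x)=\int_{x\wedge\mu}^{x\vee\mu}|y-\mu|\,d\nu(y).
$$
Then $0\le\ell\le\lambda=\ell(0)$, and
$$
\sigma^2\le\lambda\le\tfrac14,\qquad2\lambda\le\gamma\le4\lambda. \tag{1}
$$
Indeed, $\sigma^2\le(1-\mu)\lambda+\mu\lambda$ and $2\lambda\le\sigma\le1/2$. The bounds on $\gamma$ follow from Jensen's inequality and the triangle inequality.

The expected gain in one direction of trade, with selling price $a$ and buying price $b$, is
$$
\Gamma(a,b)=\mathbb E\big[(V_2-V_1)\mathbb I\{V_1\le a,\ V_2\ge b\}\big].
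$$
Define $r(p,a,b)=2\lambda-\Gamma(a,p)-\Gamma(p,b)$ and $r(p;\eta)=r(p,p+\eta,p-\eta)$. The first lemma extends the single-price formulas of [5].

**Lemma 1 (Representation).** *For all $a,b$,*
$$
\lambda-\Gamma(a,b)=\bar F(b)\ell(a)+F(a)\ell(b)-\lambda\big(F(a)-F(b)\big). \tag{2}
$$
*The best single price gains $2\lambda$, so $r$ is the one-round regret of a quote. Moreover:*

1. *$|r|\le2\lambda$. For $\nu\in\mathcal D_M$, $r(p;0)=2\ell(p)\le\min\{M(p-\mu)^2,\,2|p-\mu|\}$, where the first term is omitted if $M=\infty$.*
2. *If $b\le p\le a$, then $r(p,a,b)\le2\ell(p)$.*
3. *If $\eta\ge0$ and $p\ge\mu$, then $r(p;\eta)\le2\ell(p)-(\lambda-\eta)\,\nu[p-\eta,p]$. For $p\le\mu$, the same holds with $\nu[p,p+\eta]$.*

*Proof.* We have $\mathbb E[(\mu-V)\mathbb I\{V\le x\}]=\mathbb E[(V-\mu)\mathbb I\{V\ge x\}]=\lambda-\ell(x)$. Writing $V_2-V_1=(V_2-\mu)+(\mu-V_1)$ gives
$$
\Gamma(a,b)=\bar F(b)(\lambda-\ell(a))+F(a)(\lambda-\ell(b))\ge0 .
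$$
This proves (2) and identifies the benchmark. Item 1 follows from the definition of $\ell$ and the fact that a quote's expected gain lies in $[0,\gamma]\subseteq[0,4\lambda]$.

Lowering the buying price from $p$ to $b$ adds the trades with $V_1\le p$ and $b\le V_2<p$. Those with both valuations in $[b,p]$ contribute zero in expectation, by symmetry. The others have nonnegative gain. Raising the selling price is symmetric, which proves item 2.

If $p\ge\mu$ and $b=p-\eta$, the added gain is $\int_b^p\mathbb E[(y-V)\mathbb I\{V\le p\}]\,d\nu(y)$. The integrand is at least $\mathbb E(p-V)^+-\eta\ge\lambda-\eta$. The case $p\le\mu$ is symmetric. ∎

The next lemma drives all our subsidized algorithms. A rebate proportional to the *variance* of an estimator cancels its regret, up to an exponentially small term.

**Lemma 2 (Compensation).** *Let $X$ be a finite sum of independent random variables, each confined to an interval of length $h>0$. Suppose $X$ has mean $\mu$ and variance $v$. Let $Z$ be uniform on $[-2h,2h]$, and let $\eta$ take values in $[0,h]$ with mean $\bar\eta$. Suppose $X,Z,\eta$ are independent. If $\lambda\bar\eta\ge32v$, then*
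$$
\mathbb E\,r(X+Z;\eta)\le4\lambda\exp\Big(-\frac{\lambda\bar\eta}{300h^2}\Big).
$$

*Proof.* Put $\kappa=\lambda\bar\eta/h^2$. If $\kappa\le128$, the claim follows from $r\le2\lambda$. Assume $\kappa>128$, so that $h<\lambda/128$. Let $Y=X-\mu$ and $Q=Y+Z$. For $z>0$, define $q(z)=\mathbb P(z<Q\le z+\eta)$. We first show that
$$
z\,\mathbb P(Q>z)\le\frac{4(v+hz)}{\bar\eta}\,q(z). \tag{3}
$$

Write $Y=\sum_iY_i$ with independent centered summands $Y_i\in I_i$, where $I_i$ is an interval of length $h$. Let $S_i=Y-Y_i$, let $Y_i'$ be an independent copy of $Y_i$, and put $\psi(y)=(y-z)^+\wedge h$. Then
$$
\mathbb E[Y_i\psi(Y)]=\tfrac12\mathbb E\big[(Y_i-Y_i')\big(\psi(S_i+Y_i)-\psi(S_i+Y_i')\big)\big].
$$
The integrand is at most $(Y_i-Y_i')^2$, and it vanishes unless $S_i+I_i$ meets $[z,z+h]$. That event depends only on $S_i$, and it implies the event $A=\{z-h\le Y\le z+2h\}$. Summing over $i$ and using $Y\psi(Y)\ge0$, we get
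$$
zh\,\mathbb P(Y>z+h)\le\mathbb E[Y\psi(Y)]\le v\,\mathbb P(A).
$$
On $A$, the interval $[Y-2h,Y+2h]$ contains $[z,z+h]$. Hence $q(z)\ge\bar\eta\,\mathbb P(A)/(4h)$, and so $z\,\mathbb P(Y>z+h)\le4v\,q(z)/\bar\eta$.

Now condition on $\eta$ and on a value $Y\le z+h$, and let $u=(Y+2h-z)^+\le4h$. The event $Q>z$ has conditional probability $u/(4h)$. The event $z<Q\le z+\eta$ has conditional probability $\frac{\eta\wedge u}{4h}\ge\frac\eta{4h}\cdot\frac u{4h}$. Therefore $\mathbb P(Q>z,\,Y\le z+h)\le4h\,q(z)/\bar\eta$. Together, the two estimates give (3).

Let $s=\kappa h/32$, so that $v\le hs=\lambda\bar\eta/32$. By (3),
$$
2z\,\mathbb P(Q>z)\le\tfrac\lambda2\,q(z)\qquad\text{for }0<z\le s.
$$
Lemma 1(3), the bound $\eta\le\lambda/2$, and Fubini's theorem give
$$
\mathbb E\big[r(X+Z;\eta)\,\mathbb I\{Q>0\}\big]\le\int_\mu^1\Big(2(y-\mu)\,\mathbb P(Q>y-\mu)-\tfrac\lambda2\,q(y-\mu)\Big)d\nu(y).
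$$
The integrand is nonpositive for $y\le\mu+s$. The rest of the integral is at most $2\lambda\,\mathbb P(Q>s)$. The event $Q<0$ is symmetric, so the expected regret is at most $2\lambda\,\mathbb P(|Q|>s)$.

Finally, $s>4h$, so Bernstein's inequality yields
$$
\mathbb P(|Q|>s)\le\mathbb P(|Y|>s/2)\le2\exp\Big(-\frac{s^2/4}{2v+hs/3}\Big)\le2e^{-3s/(28h)}\le2e^{-\kappa/300}.\qquad∎
$$

The last lemma of this section limits what money can buy. Fix $\delta=1/40$.

**Lemma 3 (Exchange).** *Every truthful mechanism determines numbers $x_1,\dots,x_4\in[0,1]$ with the following property. Whenever $\nu$ has density at most $L$, $\lambda\ge4\delta$, and $F(\delta)=\bar F(1-\delta)=\delta$,*
$$
2\lambda-\mathbb E[\mathrm{GFT}]+3200\,L\,\mathbb E[\mathrm{DEF}^+]\ge\delta\sum_{i=1}^4\ell(x_i).
$$
*For a posted-price mechanism, the $x_i$ may be taken to be its four prices.*

*Proof.* Let $\mathcal A$ be the set of reports $(s,w)$ at which the first trader, reporting $s$, sells to the second, reporting $w$. Put
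$$
g=\mathbb E[(V_2-V_1)\mathbb I_{\mathcal A}],\qquad d=\mathbb E[\mathrm{DEF}^+\,\mathbb I_{\mathcal A}].
$$
We find $a,b$, depending only on the mechanism, such that
$$
\lambda-g+2Ld/\delta^2\ge\delta\big(\ell(a)+\ell(b)\big). \tag{4}
$$
Adding the same inequality for the other direction of trade proves the lemma.

Adding the two incentive constraints between any two reports shows that a trader's net quantity is nondecreasing in that trader's report. Hence $\mathcal A$ is closed under lowering $s$ and raising $w$. For fixed $w$, truthfulness forces all selling reports to receive the same amount. Since utilities are nonnegative, this amount is at least $\alpha(w)=\sup\{s:(s,w)\in\mathcal A\}$. Likewise, the buyer pays at most $\beta(s)=\inf\{w:(s,w)\in\mathcal A\}$. Thus $\mathrm{DEF}\ge\alpha(w)-\beta(s)$ on $\mathcal A$.

Suppose first that $(\delta,1-\delta)\notin\mathcal A$. Every point of $\mathcal A$ then has $s<\delta$ or $w>1-\delta$. So $g\le2\delta\le\lambda/2$, and (4) holds for every choice of $a,b$.

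Otherwise, set $a=\alpha(1-\delta)\ge\delta$ and $b=\beta(\delta)\le1-\delta$. For a posted-price mechanism, these are the two prices for this direction. On $\mathcal A$, the inequality $s>a$ forces $w>1-\delta$, and $w<b$ forces $s<\delta$. The corner $[0,\delta]\times[1-\delta,1]$ lies in $\mathcal A$, and there
$$
\mathrm{DEF}\ge\max\{\alpha(w)-b,\ a-\beta(s),\ a-b\}.
$$
Integrating over the corner gives $(a-b)^+\le d/\delta^2$. It also gives
$$
\mathbb P(\mathcal A,\ V_1>a\vee b)\le L\,\mathbb E\big[(\alpha(V_2)-b)^+\mathbb I\{V_2>1-\delta\}\big]\le Ld/\delta,
$$
and symmetrically $\mathbb P(\mathcal A,\ V_2<a\wedge b)\le Ld/\delta$. Note that $F(a),\bar F(b)\ge\delta$.

*Case $a\ge b$.* On $[0,a]\times[b,1]$ we have $(s-w)^+\le a-b$. Therefore $g\le\Gamma(a,b)+(a-b)+2Ld/\delta$. By (2),
$$
\lambda-g\ge\delta\big(\ell(a)+\ell(b)\big)-(1+\lambda L)\,d/\delta^2-2Ld/\delta .
$$
This implies (4), because $L\ge1$ and $\lambda\le1/4$.

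*Case $a<b$.* All trades in $[0,a]\times[b,1]$ have positive gain. Apart from the two events bounded above, the rest of $\mathcal A$ lies in $(a,b]\times(1-\delta,1]$ or in $[0,\delta)\times[a,b)$. Hence $g\le\Gamma(a,b)+2\delta\,\nu[a,b]+2Ld/\delta$. By (2),
$$
\lambda-\Gamma(a,b)\ge\delta\big(\ell(a)+\ell(b)\big)+\lambda\,\nu[a,b].
$$
Since $\lambda\ge2\delta$, (4) follows. ∎

## 3 Full Feedback

### 3.1 Upper Bound

We add rebates to the Follow-the-Mean algorithm of [5]. They are cheapest in late rounds, so that is where the money goes.

> **Algorithm 1 (Mean with Rebates).** Let $m=\lceil Te^{-B/16}\rceil$. Post $1/2$ in round 1. In round $t+1$, let $X_t$ be the average of the $2t$ valuations seen so far.
> - If $t\le m$, post $X_t$.
> - If $t>m$, let $h_t=16/t$, draw $Z_t$ uniformly from $[-2h_t,2h_t]$, and post $X_t+Z_t$ with rebate $h_t$.

**Theorem 1.** *Algorithm 1 has subsidy at most $B$. For every $M\in[2,\infty]$ and $\nu\in\mathcal D_M$,*
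$$
R_T\le4\,\Phi_M\big(Te^{-B/16}\big)+C.
$$
*In particular, $B=16\ln T$ gives bounded regret uniformly over all atomless laws.*

*Proof.* The subsidy is at most $\sum_{m<t<T}16/t\le16\ln(T/m)\le B$.

By (1), $32\operatorname{Var}(X_t)=16\sigma^2/t\le\lambda h_t$. Lemma 2 therefore bounds the total regret of the rounds with rebates by
$$
\sum_{t\ge1}4\lambda e^{-\lambda t/4800}\le19200 .
$$
For $t\le m$, Lemma 1(1) bounds the expected regret of round $t+1$ by $\min\{M/t,\,t^{-1/2}\}$. This function of $t$ is decreasing and at most $4\Phi_M'(t)$. Its sum over $t\le m-1$ is thus at most $4\Phi_M(Te^{-B/16})$. Rounds $1$ and $m+1$ together add at most one. ∎

### 3.2 Lower Bound

We now show that the regret cannot decay faster than exponentially in $B$, whatever truthful mechanisms are used.

**Theorem 2.** *There are $c,C>0$ such that, for all $M\in[2,\infty]$, $B\ge0$, and $T$ with $Te^{-CB}\ge4$,*
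$$
R_T^{\rm full}(M,B)\ge c\,\Phi_M\big(Te^{-CB}\big).
$$

*Proof.* **The instances.** Fix a numerical constant $\rho\in(0,2^{-9}]$. Any value works here, and Section 5 will require a small one. For finite $L\in[1,M]$ and $|\theta|\le\rho/L$, let $J_L=[\frac12-\frac1{8L},\frac12+\frac1{8L}]$, and let $\nu_\theta$ have density
$$
f_\theta=\mathbb I_{[0,3/8]}+L\,\mathbb I_{J_L}+\mathbb I_{[5/8,1]}+256\,\theta\,\big(\mathbb I_{[3/16,1/4)}-\mathbb I_{[1/8,3/16)}\big).
$$
Its mean is $\mu=\frac12+\theta$. Almost everywhere, $f_\theta\le\max\{L,3/2\}\le\min\{M,2L\}$. Moreover, $F(\delta)=\bar F(1-\delta)=\delta$ and $\lambda\ge\int_{5/8}^1(y-\mu)\,dy\ge1/10$. So Lemma 3 applies with density bound $2L$.

Fix an algorithm. Let $x_{t,1},\dots,x_{t,4}$ be the numbers attached to its mechanism in round $t$, and define
$$
\mathcal L(\theta)=\mathbb E_\theta\sum_{t=1}^T\sum_{i=1}^4\ell(x_{t,i}),
$$
where $\ell$ is computed under $\nu_\theta$. Applying Lemma 3 conditionally in each round gives
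$$
R_T^{\nu_\theta}+6400\,LB\ge\delta\,\mathcal L(\theta). \tag{5}
$$

**Reduction to estimation.** Let $\hat\theta_t$ be the projection of $x_{t,1}-\frac12$ onto $[-\rho/L,\rho/L]$. The point $\frac12+\hat\theta_t$ lies in $J_L$, between $\mu$ and $x_{t,1}$. Hence
$$
\ell(x_{t,1})\ge\ell\big(\tfrac12+\hat\theta_t\big)=\tfrac L2(\hat\theta_t-\theta)^2. \tag{6}
$$

We use the van Trees inequality [10] in the following form. Consider a regular family indexed by $[-\varepsilon,\varepsilon]$ with Fisher information at most $I$, and draw $\theta$ with density $\varepsilon^{-1}\cos^2(\pi\theta/(2\varepsilon))$. Then every randomized estimator based on $n$ samples has mean squared error at least $(nI+\pi^2/\varepsilon^2)^{-1}$.

Our densities are affine in $\theta$ and at least $1/2$ wherever they depend on it. So the family is regular, with $I\le256^2\cdot2\cdot\frac18=2^{14}$. The estimator $\hat\theta_t$ uses $2(t-1)$ samples. Taking $\varepsilon=\rho/L$ and summing (6), we obtain
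$$
\sup_\theta\mathcal L(\theta)\ge cL\sum_{t=1}^T\frac1{t-1+L^2}\ge cL\ln\Big(1+\frac T{L^2}\Big). \tag{7}
$$

**Choice of the spike.** By (5) and (7), there are $c,C$ such that, with $x=Te^{-CB}$,
$$
R_T^{\rm full}(M,B)\ge cL\big(\ln(T/L^2)-CB\big)=cL\ln(x/L^2).
$$
For $x\ge4$, choose $L=\min\{M,\sqrt x/2\}\ge1$. If $L=\sqrt x/2$, then $L\ln(x/L^2)=\sqrt x\ln2\ge\Phi_M(x)/2$. If $L=M$, then $u=\sqrt x/M\ge2$ satisfies $u^2\ge1+u$, so $L\ln(x/L^2)\ge\Phi_M(x)$. ∎

## 4 Two-Bit Feedback

### 4.1 Upper Bound

We use a randomized version of the exploration phase of [5]. A *sweep of size $n$* posts independent prices $U_1,\dots,U_n$, with $U_i$ uniform on $[\frac{i-1}n,\frac in]$. It outputs the fraction $X$ of these rounds in which the first trader's valuation exceeds the price.

Put $h(n)=192/n$. The *perturbed output* of the sweep is $X+Z$, where $Z$ is independent and uniform on $[-2h(n),2h(n)]$.

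**Lemma 4.** *The output of a sweep of size $n$ satisfies*
$$
\mathbb E(X-\mu)^2\le\frac1{4n},\qquad\mathbb P\big(|X-\mu|>\lambda/4\big)\le2e^{-n\lambda/100}.
$$
*If $\eta\in[0,h(n)]$ is independent of $(X,Z)$ and $\mathbb E\eta\ge h(n)/2$, then $\mathbb E\,r(X+Z;\eta)\le4\lambda e^{-cn\lambda}$.*

*Proof.* The variable $nX$ is a sum of independent Bernoulli variables with means $q_i=n\int_{(i-1)/n}^{i/n}\bar F$. So $\mathbb EX=\mu$, and the first bound follows.

If $n\lambda\le1/4$, the other two bounds are trivial for small $c$. Otherwise, bound $q_i(1-q_i)$ by $q_i$ for cells to the right of $\mu$, by $1-q_i$ for cells to its left, and by $1/4$ for the remaining cell. Since $\int_\mu^1\bar F=\int_0^\mu F=\lambda$, we get
$$
\operatorname{Var}(X)\le\frac{2\lambda}n+\frac1{4n^2}\le\frac{3\lambda}n .
$$
Bernstein's inequality gives the tail bound. Also, $\lambda\,\mathbb E\eta\ge96\lambda/n\ge32\operatorname{Var}(X)$, so Lemma 2 gives the last claim. ∎

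**Theorem 3.** *For $M\in[2,\infty]$ and $0\le B\le\sqrt T$,*
$$
R_T^{\rm 2bit}(M,B)\le C\min\big\{\sqrt{MT},\ T^{2/3},\ T/B\big\}.
$$

*Proof.* As in [5], run a sweep of size $n$ and then post its output. This uses no subsidy. By Lemmas 1 and 4, the regret is at most $n/2+T\min\{M/n,\,n^{-1/2}\}$. Taking $n=\lceil\sqrt{MT}\rceil$ or $n=\lceil T^{2/3}\rceil$ gives the first two terms.

For the third, take $n=\lceil192T/B\rceil$ and post the perturbed output with rebate $h(n)$. The subsidy is at most $Th(n)\le B$. The regret is at most
$$
n/2+4T\lambda e^{-cn\lambda}\le n/2+CT/n\le C(T/B+B)\le2CT/B .\qquad∎
$$

To go below $\sqrt T$, the broker must pay for exploration with money instead of lost trades. It first needs the order of magnitude of $\lambda$. An *$N$-calibration* posts independent uniform prices until $N$ trades have occurred, and returns the number $m$ of rounds used.

**Lemma 5.** *An $N$-calibration satisfies $\lambda\,\mathbb Em\le N/2$ and $\mathbb P(m\lambda<N/8)\le e^{-N/6}$.*

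*Proof.* Each round produces a trade with probability $\gamma$, so $\mathbb Em=N/\gamma\le N/(2\lambda)$. If $m\lambda<N/8$, then by (1) there are $N$ trades in the first $k=\lfloor N/(2\gamma)\rfloor$ rounds. By Markov's inequality, this has probability at most $2^{-N}(1+\gamma)^k\le e^{-N/6}$. ∎

> **Algorithm 2 (Paid Exploration).** Run an $N$-calibration with $N=\lceil K\ln T\rceil$, where $K$ is a large numerical constant. Let $m$ be its output, and put $n_j=2^jm$. Let $X_0$ be the output of a sweep of size $n_0$.
>
> In epoch $j=0,1,\dots$, let $P_j=X_j+Z_j$, with $Z_j$ uniform on $[-2h(n_j),2h(n_j)]$. If $n_j\ge\sqrt T$, post $P_j$ with rebate $h(n_j)$ until the end. Otherwise, play $n_{j+1}$ blocks of $2m$ rounds each. In block $i$:
>
> 1. Draw $U_i$ uniformly from $[(i-1)/n_{j+1},\,i/n_{j+1}]$.
> 2. During the first $m$ rounds, use the quote $(P_j,\,P_j\vee U_i,\,P_j\wedge U_i)$ until a second trader has faced the price $U_i$, and post $P_j$ afterwards. Record whether that trader's valuation exceeds $U_i$. If no trader faces $U_i$, the block *fails* and records zero.
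> 3. During the last $m$ rounds, post $P_j$ with rebate $h(n_j)$.
>
> Let $X_{j+1}$ be the average of the $n_{j+1}$ recorded bits.

**Theorem 4.** *For $T\ge2$, Algorithm 2 has subsidy at most $1000\sqrt T$, and $R_T\le C\ln T$ for every atomless $\nu$.*

The proof is in Appendix A.

### 4.2 Lower Bound

Theorem 3 is tight for all subsidies up to a constant fraction of the one used in Theorem 4.

**Theorem 5.** *There is $c>0$ such that, for all $M\in[2,\infty]$, $T\ge1$, and $0\le B\le c\sqrt T$,*
$$
R_T^{\rm 2bit}(M,B)\ge c\min\big\{\sqrt{MT},\ T^{2/3},\ T/B\big\}.
$$

*Proof.* We allow any posted-price mechanism and reveal all four comparisons. Use the instances of Theorem 2 with $1\le L\le\min\{M,T^{1/3}\}$, and let $x_{t,1},\dots,x_{t,4}$ be the prices in round $t$. Set $\varepsilon=\rho(LT)^{-1/4}\le\rho/L$. Write $\mathbb P_\pm$ for the law of the broker's randomness and feedback under $\nu_{\pm\varepsilon}$. We claim that
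$$
\max\{\mathcal L(\varepsilon),\mathcal L(-\varepsilon)\}\ge c\sqrt{LT}. \tag{8}
$$

Let $H$ be the number of rounds in which some price is below $1/4$. The two distribution functions agree on $[1/4,1]$, so the feedback in any other round has the same conditional law under both instances. Also,
$$
\mathrm{KL}(\nu_\varepsilon\,\|\,\nu_{-\varepsilon})\le\chi^2(\nu_\varepsilon\,\|\,\nu_{-\varepsilon})\le(512\varepsilon)^2\cdot2\cdot\tfrac18=2^{16}\varepsilon^2 .
$$
The chain rule and data processing give $\mathrm{KL}(\mathbb P_+\|\mathbb P_-)\le2^{17}\varepsilon^2\,\mathbb E_+H$.

Suppose $\mathbb E_+H\ge2^{-18}\varepsilon^{-2}$. Every $x<1/4$ has $\ell(x)\ge\int_{1/4}^{3/8}(\mu-y)\,dy\ge1/64$. Hence $\mathcal L(\varepsilon)\ge2^{-24}\varepsilon^{-2}\ge c\sqrt{LT}$.

Otherwise, Pinsker's inequality bounds the total variation distance by $1/2$. For every $t$, then,
$$
\mathbb P_+(x_{t,1}\le\tfrac12)+\mathbb P_-(x_{t,1}>\tfrac12)\ge\tfrac12 .
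$$
By (6), $\ell(x_{t,1})\ge L\varepsilon^2/2$ on each of these events under the corresponding instance. So $\mathcal L(\varepsilon)+\mathcal L(-\varepsilon)\ge TL\varepsilon^2/4=\rho^2\sqrt{LT}/4$. This proves (8).

Combining (5) and (8) gives numerical constants $c_1,C_1$ with
$$
R_T^{\rm 2bit}(M,B)\ge c_1\sqrt{LT}-C_1LB .
$$
Choose $L=\min\{M,\ T^{1/3},\ c_1^2T/(4C_1^2B^2)\}$. This is at least one when $B\le c_1\sqrt T/(2C_1)$. The right-hand side is then at least $\frac{c_1}2\sqrt{LT}$, which is the claimed bound. ∎

## 5 Beyond Outside Funds

We now ask the broker to earn its rebates through fees. Since profits can be reused, the lower bounds need a version of the Exchange Lemma for the signed deficit. The following lemma is proved in Appendix B.

**Lemma 6.** *Take $L=1$ and $\rho$ sufficiently small. For each $|\theta|\le\rho$ there is $\omega\in(0,1]$ such that, under $\nu_\theta$, every posted-price mechanism with prices $x_1,\dots,x_4$ satisfies*
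$$
2\lambda-\mathbb E[\mathrm{GFT}]+\omega\,\mathbb E[\mathrm{DEF}]\ge c\sum_{i=1}^4\ell(x_i).
$$

### 5.1 The Full Feedback Case

Raising a fixed sum can be costly in markets where little profit is available. Our algorithm instead saves until it has seen a fixed amount of surplus, and then spends whatever it has raised. This suffices because Lemma 2 depends only on the mean of the rebate.

> **Algorithm 3 (Fees, then Rebates).** Let $K=3072$.
>
> *Saving.* Repeat the following two-round block. Post $1/2$ and record the first trader's valuation. Then post that valuation with a random fee $\phi$. With probability $1/2$, $\phi$ is uniform on $[0,1]$. Otherwise, it has density $1/(\phi\ln T)$ on $[1/T,1]$. Stop when the sum of $|V_{2t-1}-V_{2t}|$ over the fee rounds reaches $K\ln T$. Let $W$ be the profit collected, and put $\xi=W/(1+\ln T)$.
>
> *Spending.* Discard all samples and restart the round counter. Post $1/2$ in round 1. In round $t+1$, post $X_t+Z_t$ with rebate $\xi/t$. Here $X_t$ is the average of the $2t$ new valuations, and $Z_t$ is uniform on $[-2K/t,2K/t]$.

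**Theorem 6.** *Let $T\ge3$. Algorithm 3 is globally budget balanced, and $R_T\le C\ln T$ for every atomless $\nu$.*

*Conversely, let $B\ge0$. Every full-feedback posted-price algorithm with $\mathbb E\sum_t\mathrm{DEF}_t\le B$ on $\mathcal D_2$ has worst-case regret at least $c\ln T-B$ on $\mathcal D_2$.*

*Proof.* The rebates total at most $\xi(1+\ln T)=W$, so the budget is balanced. If $\gamma<4/T$, then $R_T\le2\lambda T\le4$. Assume $\gamma\ge4/T$.

Consider the recorded valuation and the two valuations in a fee round, and let $g_1,g_2$ be the gaps between their order statistics. A trade requires the recorded valuation to be the middle one. Each of the two such orderings has probability $1/6$, independently of the gaps. So the expected profit of a block is
$$
\Pi=\frac16\sum_{k=1}^2\mathbb E\big[\phi\,\mathbb I\{\phi\le g_k\}\big]=\sum_{k=1}^2\mathbb E\Big[\frac{g_k^2}{24}+\frac{(g_k-1/T)^+}{12\ln T}\Big]\ge\frac{\sigma^2}{24}+\frac\gamma{24\ln T}.
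$$
The inequality holds because $g_1+g_2$ is at least the distance between the two current valuations, and $g_1^2+g_2^2\ge(g_1+g_2)^2/2$.

Let $\tau$ be the number of blocks. Wald's identity gives $K\ln T\le\gamma\,\mathbb E\tau\le K\ln T+1$ and $\mathbb EW=\Pi\,\mathbb E\tau$. The profit in a round never exceeds the distance between its valuations, so $W\le K\ln T+1$ and $\xi\le K$. Using $\gamma\le4\lambda$,
$$
\mathbb E\xi\ge\frac{K\Pi}{2\gamma}\ge\frac{16\sigma^2}\lambda+\frac{64}{\ln T}.
$$

The variable $\xi$ is independent of the spending-phase samples. Apply Lemma 2 with $h=K/t$, $\eta=\xi/t$, and $v=\sigma^2/(2t)$. The expected regret in spending round $t+1$ is at most $4\lambda e^{-c\lambda t/\ln T}$. Hence the first $T$ spending rounds have total regret at most $C\ln T$.

The actual run is obtained from these $T$ rounds by adding at most $2\tau$ saving rounds and deleting as many spending rounds. Since $|r|\le2\lambda$, this adds at most $8\lambda\,\mathbb E\tau\le4(K\ln T+1)$ to the regret.

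For the converse, Lemma 6 gives $R_T^{\nu_\theta}+B\ge c\,\mathcal L(\theta)$. Apply (7) with $L=1$. ∎

### 5.2 The Two-Bit Feedback Case

**Theorem 7.** *There is a globally budget balanced two-bit algorithm with $R_T\le C\sqrt T$ for every atomless $\nu$.*

*Conversely, let $B\ge0$. Every two-bit algorithm with $\mathbb E\sum_t\mathrm{DEF}_t\le B$ on $\mathcal D_2$ has worst-case regret at least $c\sqrt T-B$ on $\mathcal D_2$.*

*Proof.* The algorithm has four steps.

1. Run an $N$-calibration with $N=\lceil\sqrt T\rceil$, and let $m$ be its output.
2. Run a sweep of size $m$, with output $p$.
3. Post $p$ with independent fees, uniform on $[0,1]$, until the profit reaches $Th(m)$.
4. Run a new sweep of size $m$. Post its perturbed output with rebate $h(m)$ until the end.

The budget is balanced by construction. If $\lambda<T^{-1/2}$, then $R_T\le2\sqrt T$. Assume $\lambda\ge T^{-1/2}$.

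The calibration and the two sweeps cost at most $6\lambda\,\mathbb Em\le3N$. By Lemmas 4 and 5, the event $\{m\lambda\ge N/8,\ |p-\mu|\le\lambda/4\}$ fails with probability at most $Ce^{-c\sqrt T}$, which contributes $O(1)$ to the regret. Condition on a history of steps 1 and 2 in this event.

Both $\mathbb E(p-V)^+$ and $\mathbb E(V-p)^+$ are at least $3\lambda/4$. By Jensen's inequality, a fee round therefore has expected profit
$$
\tfrac12\bar F(p)\,\mathbb E\big[((p-V)^+)^2\big]+\tfrac12F(p)\,\mathbb E\big[((V-p)^+)^2\big]\ge\lambda^2/4 .
$$
By Wald's identity, the expected regret of step 3 is at most
$$
2\lambda\cdot\frac{4\,(Th(m)+1)}{\lambda^2}=\frac{1536\,T}{m\lambda}+\frac8\lambda\le C\sqrt T .
$$
The number of rebate rounds is determined before the new sweep starts. Lemma 4 bounds their total regret by $4T\lambda e^{-cm\lambda}\le C$.

For the converse, combine Lemma 6 with (8) for $L=1$. ∎

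## 6 Conclusions and Open Problems

The rates of [5] survive subsidies up to order $\log(T/M^2)$ with full feedback and $\sqrt{T/M}$ with two bits. Larger subsidies reduce the regret exponentially in the first case and in inverse proportion in the second. A broker who may reuse its profits removes the dependence on $M$ without outside money. With posted prices, it cannot improve the dependence on $T$.

Several questions remain open. The constants in the exponents of Theorems 1 and 2 do not match. We locate the two-bit collapse only up to a constant factor in $B$, and we do not know whether the logarithm in Theorem 4 is needed. The lower bound in Theorem 6, unlike that in Theorem 2, is restricted to posted prices. Finally, we have not treated laws with atoms, for which the benchmark of [5] can exceed $2\lambda$ and need not be attained at the mean.

## References

[1] M. Babaioff, K. Goldner, and Y. A. Gonczarowski. Bulow-Klemperer-style results for welfare maximization in two-sided markets. *SODA*, 2020.

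[2] F. Bachoc, T. Cesari, and R. Colomboni. A parametric contextual online learning theory of brokerage. arXiv:2407.01566.

[3] F. Bachoc, T. Cesari, and R. Colomboni. A tight regret analysis of non-parametric repeated contextual brokerage. arXiv:2503.02646.

[4] M. Bernasconi, M. Castiglioni, A. Celli, and F. Fusco. No-regret learning in bilateral trade via global budget balance. *STOC*, 2024.

[5] N. Bolić, T. Cesari, and R. Colomboni. An online learning theory of brokerage. arXiv:2310.12107.

[6] N. Cesa-Bianchi, T. Cesari, R. Colomboni, F. Fusco, and S. Leonardi. A regret analysis of bilateral trade. *EC*, 2021.

[7] T. Cesari and R. Colomboni. Trading volume maximization with online learning. arXiv:2405.13102.

[8] H. Chen, Y. Jin, P. Lu, and C. Zhang. Tight regret bounds for fixed-price bilateral trade. arXiv:2504.04349.

[9] L. H. Y. Chen, L. Goldstein, and Q.-M. Shao. *Normal Approximation by Stein's Method*. Springer, 2011.

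[10] R. D. Gill and B. Y. Levit. Applications of the van Trees inequality: a Bayesian Cramér–Rao bound. *Bernoulli*, 1:59–79, 1995.

[11] K. Hagerty and W. Rogerson. Robust trading mechanisms. *Journal of Economic Theory*, 42(1):94–107, 1987.

[12] Z. Y. Kang and J. Vondrák. Fixed-price approximations to optimal efficiency in bilateral trade. Manuscript, 2019.

[13] A. Lunghi, M. Castiglioni, and A. Marchesi. Better regret rates in bilateral trade via sublinear budget violation. arXiv:2507.11419.

[14] M. Ma, H. Song, and Y. Tong. Optimal online learning in bilateral trade through interest. arXiv:2611.01999.

[15] R. B. Myerson and M. A. Satterthwaite. Efficient mechanisms for bilateral trading. *Journal of Economic Theory*, 29(2):265–281, 1983.

[16] J. A. Schwartz and Q. Wen. Robust trading mechanisms with budget surplus and partial trade. *Economic Theory Bulletin*, 6(2):201–208, 2018.

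## Appendix A. Proof of Theorem 4

**Subsidy.** In the first half of a block, the broker can lose money only in the one round where a trader faces $U_i$. That loss is at most one. A non-final epoch $j$ therefore costs at most
$$
n_{j+1}\big(1+m\,h(n_j)\big)=2n_j+384m\le386\,n_j .
$$
These epochs have $n_j<\sqrt T$, so together they cost at most $772\sqrt T$. The final epoch has $n_j\ge\sqrt T$ and costs at most $192\sqrt T$.

**An ideal run.** Take $K$ large. By Lemma 5, the event $m\lambda<N/8$ has probability at most $1/T$ and contributes $O(1)$ to the regret. Condition on a value of $m$ with $m\lambda\ge N/8$. All later block and epoch boundaries are then deterministic.

Couple the algorithm with an ideal run in which a failed block records $\mathbb I\{V'>U_i\}$ for a fresh $V'\sim\nu$. Whether a second trader faces $U_i$ does not depend on that trader's valuation. In the ideal run, given $U_i$ and the history before the block, the recorded bit is therefore Bernoulli with mean $\bar F(U_i)$. Consequently, each $X_j$ has the law of the output of a sweep of size $n_j$.

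The two runs agree until a block fails. For large $K$ we have $|Z_j|\le384/m\le\lambda/4$. By Lemma 4, in the ideal run $|P_j-\mu|\le\lambda/2$ except with probability $2e^{-m\lambda/100}$. When this holds, $P_j\in[0,1]$ because $\lambda\le\mu\wedge(1-\mu)$, and
$$
\bar F(P_j)\ge\mathbb E_V(V-P_j)^+\ge\lambda/2,\qquad F(P_j)\ge\mathbb E_V(P_j-V)^+\ge\lambda/2 .
$$
Each first trader then chooses the required side with probability at least $\lambda/2$. So a block fails with probability at most $e^{-m\lambda/2}$.

At most $T$ epochs and $T$ blocks begin within the horizon. Hence the runs differ with probability at most $3Te^{-m\lambda/100}\le1/T$, for large $K$. Since $|r|\le1/2$, their expected regrets differ by at most one.

**Regret of the ideal run.** By Lemma 1(2), each round in the first half of a block has regret at most $r(P_j;0)$. Each round in the second half has regret $r(P_j;h(n_j))$. Apply Lemma 4 with $\eta$ uniform on $\{0,h(n_j)\}$. The expected regret of a complete block, divided by its length, is at most $4\lambda e^{-cm\lambda}\le1/T$ for large $K$. The same bound holds for each round of the final epoch, with $\eta=h(n_j)$. All these rounds contribute at most one in total.

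What remains is the calibration, the initial sweep, and at most one block cut short by the horizon. These comprise at most $4m$ rounds, each with regret at most $2\lambda$. Averaging over $m$ and using Lemma 5,
$$
R_T\le8\lambda\,\mathbb Em+C\le4N+C .\qquad∎
$$

## Appendix B. Proof of Lemma 6

For $L=1$ and $x\in[1/4,1]$, we have $F(x)=x$ and $\ell(x)=(x-\mu)^2/2$. Also $\lambda=(1-\mu)^2/2$. Set
$$
\omega=\frac\lambda{\mu(1-\mu)}=\frac{1-\mu}{2\mu}\in(0,1],\qquad\Psi_\theta(a,b)=\lambda-\Gamma(a,b)+\omega(a-b)F(a)\bar F(b).
$$
The left-hand side in the lemma equals $\Psi_\theta(a_1,b_2)+\Psi_\theta(a_2,b_1)$. It suffices to show that $\Psi_\theta(a,b)\ge c\,(\ell(a)+\ell(b))$ on $[0,1]^2$.

For $a,b\ge1/4$, identity (2) gives
$$
\Psi_\theta(a,b)=\tfrac12(1-b)(a-\mu)^2+\tfrac12a(b-\mu)^2+(a-b)\big(\omega a(1-b)-\lambda\big).
$$
Both factors of the last term vanish at $(\mu,\mu)$. So $\Psi_\theta$ and its gradient vanish there.

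At $\theta=0$ the law is uniform, and on the whole square
$$
\Psi_0(a,b)=\tfrac18-a(1-b)\big(\tfrac12+b-a\big).
$$
The three factors in this product sum to $3/2$, and the first two are nonnegative. If the third is negative, then $\Psi_0\ge1/8$. Otherwise, the AM–GM inequality gives $\Psi_0\ge0$, with equality only at $(\frac12,\frac12)$. In the coordinates $x=a-\frac12$ and $y=b-\frac12$, the quadratic part of $\Psi_0$ at that point is $\frac14\big(x^2+y^2+(x-y)^2\big)$, which is positive definite.

Near this point, the Hessian of $\Psi_\theta$ is jointly continuous in $(\theta,a,b)$. Hence there is an open disc $\mathcal U\subset(1/4,1)^2$, centered at $(\frac12,\frac12)$, on which $\Psi_\theta$ is uniformly strongly convex for all small $|\theta|$. For small $\rho$, the disc contains $(\mu,\mu)$. On $\mathcal U$, therefore,
$$
\Psi_\theta(a,b)\ge c\big((a-\mu)^2+(b-\mu)^2\big)=2c\big(\ell(a)+\ell(b)\big).
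$$

On the compact set $[0,1]^2\setminus\mathcal U$, the function $\Psi_0$ has a positive minimum, and $\Psi_\theta\to\Psi_0$ uniformly as $\theta\to0$. For small $\rho$, $\Psi_\theta$ is thus bounded below there by a positive constant. Since $\ell(a)+\ell(b)\le1/2$, the proof is complete. ∎
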